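\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\vx{\mathbf{x}} \def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\vw{\mathbf{w}} \def\vv{\mathbf{v}}
\def\bxi{\boldsymbol{\xi}}
\def\e{\varepsilon}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\calF{\mathcal{F}} \def\calE{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Direct Proof of Global Convergence\\ for Distributed Stochastic Gradient Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns a network of agents that minimize a sum of smooth nonconvex functions using gradient steps, local averaging and slowly decaying Gaussian noise. Swenson, Sridhar and Poor showed that each agent converges in law to the zero-temperature Gibbs measure, even when the local gradients differ by unbounded amounts. Their proof establishes an almost sure rate of consensus and then rests on the annealing theorem of Gelfand and Mitter. We give a short proof that needs neither. Two second-moment bounds and one change of measure compare the network with a Langevin diffusion at a fixed temperature. A Poincar\'e inequality, proved here, finishes the argument. The proof also removes the coercivity assumption on the individual objectives.
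\end{abstract}

\section{Introduction}
The problem studied here is the global minimization of
\begin{equation}\label{eq:U}
U(x)=\sum_{n=1}^N U_n(x),\qquad x\in\R^d,
\end{equation}
where the smooth, possibly nonconvex term $U_n$ is known only to agent $n$ of a network. This situation arises whenever the data defining a loss function are held by separate devices.

For a single agent, global minima can be found by adding slowly decaying noise to gradient descent. Chiang, Hwang and Sheu \cite{CHS} proved this for a diffusion in $\R^d$, and Gelfand and Mitter \cite{GM} carried their result over to discrete time and noisy gradients. Sharp cooling rates for the diffusion are treated in \cite{HKS,Miclo,FT}.

The distributed algorithm, due to Swenson, Kar, Poor and Moura \cite{SKPM}, is
\begin{equation}\label{eq:alg}
\vx_n(t+1)=\vx_n(t)-\beta_t\sum_{m\in\Omega_n}\bigl(\vx_n(t)-\vx_m(t)\bigr)
-\alpha_t\bigl(\nabla U_n(\vx_n(t))+\bxi_n(t)\bigr)+\gamma_t\vw_n(t).
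\end{equation}
Here $\Omega_n$ is the set of neighbors of $n$, $\bxi_n(t)$ is gradient noise (possibly zero), and $\vw_n(t)$ is Gaussian. Convergence was shown in \cite{SKPM} when the local gradients differ by bounded amounts. Swenson, Sridhar and Poor \cite[Theorem 1]{SSP} replaced this condition by a coercivity condition on each $U_n$.

The proof in \cite{SSP}, the only one we know of, has several layers. A supermartingale bounds the growth of the iterates. A lemma on random recursions from \cite{KMP} then gives an almost sure rate of consensus. A truncation argument from \cite{SKPM} uses this rate to bring the network average within the scope of \cite{GM}. That paper in turn proves tightness and a diffusion approximation, and invokes \cite{CHS}.

We replace the whole chain by one comparison. Over a final window of time, the network average differs from a fixed-temperature Langevin diffusion in four ways: the agents disagree, the gradients are noisy, time is discrete, and the temperature changes. All four can be written as errors in the drift, and Girsanov's theorem charges only their mean square. Second moments are therefore all that we need to know about the network. Switching off the drift of the diffusion for a moment at the start gives it a bounded density, so no heat kernel or exit time estimates are needed either. The proof quotes only textbook facts, and no result on annealing or consensus. It gives the theorem of \cite{SSP}, with the same threshold, under weaker assumptions (Theorem \ref{thm:main}).

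The ingredients have earlier sources. Freezing the temperature over a window, with the exponent $2/3$, goes back to \cite{CHS}. The closest argument is that of Wang and Zhu \cite{WZ}, who compare centralized annealing with a frozen reflected diffusion by a change of clock and of drift. The use of Girsanov's theorem with Pinsker's inequality for Langevin algorithms follows \cite{Dal,RRT}. Mean-square consensus and relative entropy are combined at a fixed temperature in \cite{PBGG}, and absorbing noise into the state is a standard device in stochastic approximation \cite{KY}. Lemma \ref{lem:mix} is a form of the spectral gap bound of \cite{HKS,Miclo}. We prove it with chains of balls, as in \cite{WZ}, and a tail estimate of the kind used in \cite{BBCG}. Our contribution is to combine these tools into a short and complete proof for \eqref{eq:alg}.

Section \ref{sec:main} states the assumptions and the theorem, and Section \ref{sec:analysis} contains the proof.

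\section{Assumptions and Main Result}\label{sec:main}
Throughout, $c$ and $C$ are positive deterministic constants that do not depend on time and may change from line to line. The first three assumptions concern the objective.

\begin{assumption}\label{as:lip}
Each $U_n$ is of class $C^2$, and $\nabla U_n$ is Lipschitz.
\end{assumption}

\begin{assumption}\label{as:diss}
$\min U=0$, and $\langle x,\nabla U(x)\rangle\ge c\|x\|^2-C$ for all $x\in\R^d$.
\end{assumption}

It follows that $\Delta U$ is bounded, that $\|\nabla U(x)\|\to\infty$ as $\|x\|\to\infty$, and that $U$ grows quadratically.

\begin{assumption}\label{as:gibbs}
The probability measures $\pi^\e(dx)\propto e^{-2U(x)/\e^2}dx$ converge weakly to a limit $\pi$ as $\e\to0$.
\end{assumption}

The other assumptions concern the algorithm. Write $\vx_t,\bxi_t,\vw_t\in\R^{Nd}$ for the stacked vectors and $\bar\vx_t,\bar\bxi_t,\bar\vw_t\in\R^d$ for the averages over agents. The initial state $\vx_1$ is deterministic and arbitrary, and $\calF_t=\sigma(\bxi_k,\vw_k:k<t)$.

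\begin{assumption}\label{as:graph}
Agents communicate over a fixed connected undirected graph.
\end{assumption}

\begin{assumption}\label{as:noise}
$\E(\bxi_t\mid\calF_t)=0$ and $\E(\|\bxi_t\|^2\mid\calF_t)\le C$. The vector $\vw_t$ is standard Gaussian in $\R^{Nd}$ and independent of $\calF_t$.
\end{assumption}

\begin{assumption}\label{as:weights}
There are $c_\alpha,c_\beta,c_\gamma>0$ and $\tau_\beta\in(0,1)$ such that, for large $t$,
\[
\alpha_t=\frac{c_\alpha}{t},\qquad \beta_t=\frac{c_\beta}{t^{\tau_\beta}},\qquad \gamma_t^2=\frac{c_\gamma^2}{t\log\log t}.
\]
\end{assumption}

These conditions hold in the setting of \cite{SSP}.\footnote{As in the proofs of \cite{SKPM,SSP}, independence of the agents' Gaussian noises from one another and from the past is understood jointly.} Only the inequality in Assumption \ref{as:diss} needs comment. By Assumption 5(i)--(ii) there, for large $\|x\|$ we have $\|\nabla U(x)\|\ge c\|x\|$, and the cosine of the angle between $x$ and $\nabla U(x)$ exceeds a positive constant. (For $d=1$ the cosine is $\pm1$ and has nonnegative lower limit, so it is eventually $1$.) Multiplying the two bounds gives the inequality. We do not use the coercivity condition on the individual $U_n$ (Assumption 2 there), or the restriction $\tau_\beta<1/2$.

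\subsection{Main Convergence Result}
The threshold in \cite{SSP} is the constant $C_0$ defined after (2.3) in \cite{GM}. For critical points $x,y$ of $U$, let
\[
V(x,y)=\lim_{S\to\infty}\ \inf_\phi\ \frac12\int_0^S\|\dot\phi(s)+\nabla U(\phi(s))\|^2\,ds,
\]
where $\phi$ ranges over absolutely continuous paths with $\phi(0)=x$ and $\phi(S)=y$. Then
\begin{equation}\label{eq:C0}
C_0=\tfrac32\sup\bigl\{V(x,y)-2U(y):\ \nabla U(x)=\nabla U(y)=0\bigr\}.
\end{equation}
Taking $x=y$ to be a global minimum shows that $C_0\ge0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:weights} hold, and let $c_\gamma^2/c_\alpha>C_0$. Then for every initial state, every agent $n$ and every bounded continuous $f:\R^d\to\R$,
\[
\lim_{t\to\infty}\E f(\vx_n(t))=\int f\,d\pi .
\]
\end{theorem}

\begin{corollary}
Under the same hypotheses, $\dist(\vx_n(t),\arg\min U)\to0$ in probability.
\end{corollary}
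\begin{proof}
For $a>0$, dominated convergence gives
$\pi^\e(U>a)\le \mathrm{vol}\{U\le a\}^{-1}\int_{\{U>a\}}e^{-2(U-a)/\e^2}dx\to0$.
Hence $\pi$ is carried by $\arg\min U$. Apply the theorem to $f=\min\{1,\dist(\cdot,\arg\min U)\}$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}
There are three independent lemmas. Lemma \ref{lem:gir} bounds the effect of an error in the drift. Lemma \ref{lem:mom} gives the second moments, and contains the whole analysis of consensus. Lemma \ref{lem:mix} bounds the relaxation time at a fixed temperature. We begin by recalling a standard consequence of Girsanov's theorem.

\begin{lemma}\label{lem:gir}
Let $W$ be a Brownian motion in some filtration, and let $u$ be progressively measurable. Let $F(s,x)$ be measurable and uniformly Lipschitz in $x$, with $F(s,0)$ bounded. Suppose that
\[
dX_s=\bigl(F(s,X_s)+u_s\bigr)ds+dW_s,\qquad dY_s=F(s,Y_s)\,ds+dW_s,\qquad X_0=Y_0 .
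\]
Then $|\E f(X_S)-\E f(Y_S)|^2\le\E\int_0^S\|u_s\|^2ds$ for every $S>0$ and every measurable $f$ with $|f|\le1$.
\end{lemma}
\begin{proof}
Put $J_s=\int_0^s\|u_r\|^2dr$. We may assume $\E J_S<\infty$. If $J_S$ is bounded, let $d\mathbb Q=\exp(-\int_0^S\langle u_s,dW_s\rangle-J_S/2)\,d\P$. By Girsanov's theorem, $X$ has under $\mathbb Q$ the law that $Y$ has under $\P$. The relative entropy of $\P$ with respect to $\mathbb Q$ is $\E J_S/2$, so Pinsker's inequality gives the claim. In general, set $u$ to zero once $J$ reaches $k$. This changes the solution $X$ only on $\{J_S\ge k\}$, and we let $k\to\infty$.
\end{proof}

The next lemma shows that, in mean square, the iterates stay bounded and the agents agree.

\begin{lemma}\label{lem:mom}
For all $t$ and $n$, \ $\E\|\vx_t\|^2\le C$ and $\E\|\vx_n(t)-\bar\vx_t\|^2\le Ct^{\tau_\beta-1}$.
\end{lemma}
\begin{proof}
We twice use the fact that a nonnegative sequence is bounded if, for large $t$, it satisfies $q_{t+1}\le(1-a_t)q_t+Ca_t$ with $a_t\in[0,1]$. Indeed, $q_{t+1}\le\max\{q_t,C\}$.

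Let $Q=L\otimes I_d$, with $L$ the graph Laplacian, and let $g(x)=(\nabla U_n(x_n))_{n=1}^N$. Then \eqref{eq:alg} reads
\begin{equation}\label{eq:vec}
\vx_{t+1}=\vx_t-\beta_tQ\vx_t-\alpha_tg(\vx_t)+\eta_t,\qquad \eta_t=\gamma_t\vw_t-\alpha_t\bxi_t .
\end{equation}
Since $g$ is Lipschitz, each $\vx_t$ is square integrable. From now on $t$ is large. We have $\E(\eta_t\mid\calF_t)=0$ and $\E\|\eta_t\|^2\le C\alpha_t$.

Split $x\in\R^{Nd}$ orthogonally as $x=p+y$, where $p=(\bar x,\dots,\bar x)$. Then $Qp=0$, and connectedness gives $\langle y,Qy\rangle\ge\lambda\|y\|^2$ for some $\lambda>0$. Since $\langle p,g(p)\rangle=\langle\bar x,\nabla U(\bar x)\rangle$, Assumption \ref{as:diss} and Young's inequality give
\begin{align*}
\langle x,g(x)\rangle&=\langle p,g(p)\rangle+\langle p,g(x)-g(p)\rangle+\langle y,g(x)\rangle\\
&\ge c\|p\|^2-C-C(1+\|x\|)\|y\|\ \ge\ c\|x\|^2-C\|y\|^2-C .
\end{align*}
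Expanding the square, we obtain
\[
\|x-\beta_tQx-\alpha_tg(x)\|^2\le(1-2c\alpha_t+C\alpha_t^2)\|x\|^2-(2\lambda\beta_t-C\beta_t^2-C\alpha_t)\|y\|^2+C\alpha_t .
\]
The term in $\|y\|^2$ can be dropped, because $\alpha_t+\beta_t^2=o(\beta_t)$. Thus $\E\|\vx_{t+1}\|^2\le(1-c\alpha_t)\E\|\vx_t\|^2+C\alpha_t$, which proves the first bound.

Now project \eqref{eq:vec} onto the $y$-component, square, and take expectations. The cross terms with $\eta_t$ vanish, and the terms involving $g$ are $O(\alpha_t)$ by the first bound. Hence
\[
\E\|\vy_{t+1}\|^2\le(1-\lambda\beta_t)\E\|\vy_t\|^2+C/t .
\]
So $q_t=t^{1-\tau_\beta}\E\|\vy_t\|^2$ satisfies
$q_{t+1}\le(1+1/t)(1-\lambda\beta_t)q_t+C\beta_t\le(1-\lambda\beta_t/2)q_t+C\beta_t$, and is bounded.
\end{proof}

For $b\ge1$, let $\mu_b\propto e^{-2bU}dx$ be the measure $\pi^\e$ with $\e=b^{-1/2}$, and put $\calE_b(\varphi)=\int\|\nabla\varphi\|^2d\mu_b$. Let $P^b_s$ be the semigroup of the Langevin diffusion $dY_s=-b\nabla U(Y_s)\,ds+dW_s$, which is reversible for $\mu_b$. We use two textbook facts.
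\begin{itemize}
\item[(a)] If $\Var_{\mu_b}(\varphi)\le A\,\calE_b(\varphi)$ for all $\varphi\in C_c^\infty(\R^d)$, then $\Var_{\mu_b}(P_s^bf)\le e^{-s/A}\Var_{\mu_b}(f)$ for all $f\in L^2(\mu_b)$ \cite[Theorem 4.2.5]{BGL}.
\item[(b)] If $O$ is a connected finite union of open balls and $B\subset O$ is a ball, then $\int_O\varphi^2dx\le C_{O,B}\int_O\|\nabla\varphi\|^2dx$ for all smooth $\varphi$ on $\R^d$ with $\int_B\varphi\,dx=0$. This is the classical Poincar\'e inequality on a ball, passed along overlapping balls.
\end{itemize}

\begin{lemma}\label{lem:mix}
Let $H>C_0/3$. There is $c>0$ such that, for all $b\ge1$, $s\ge0$ and measurable $f$ with $|f|\le1$,
\[
\int|P_s^bf-\mu_b(f)|\,d\mu_b\le\exp\bigl(-c\,s\,e^{-2bH}\bigr).
\]
\end{lemma}
\begin{proof}
Fix a global minimum $x^*$ and an open ball $B\ni x^*$ on which $U\le H/2$. Let $\varphi$ be smooth and constant outside a compact set, with $\int_B\varphi\,dx=0$. By (a) and the Cauchy--Schwarz inequality, it suffices to prove $\int\varphi^2d\mu_b\le Ce^{2bH}\calE_b(\varphi)$ with $C$ independent of $b$ and $\varphi$.

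Integration by parts gives
\[
0\le\int\|\nabla\varphi-b\varphi\nabla U\|^2d\mu_b=\calE_b(\varphi)-b\int\varphi^2\bigl(b\|\nabla U\|^2-\Delta U\bigr)d\mu_b .
\]
There is a compact set $\Lambda$ with $\|\nabla U\|^2-\Delta U\ge1-C\mathbf 1_\Lambda$. As $b\ge1$, we get $\int\varphi^2d\mu_b\le\calE_b(\varphi)+C\int_\Lambda\varphi^2d\mu_b$. By compactness, it remains to find for each $x$ an open ball $B_x\ni x$ and a constant $C_x$, both independent of $b$ and $\varphi$, such that
\begin{equation}\label{eq:local}
\int_{B_x}\varphi^2d\mu_b\le C_xe^{2bH}\calE_b(\varphi).
\end{equation}

Let $D$ be the component of the bounded open set $\{U<U(x)+H\}$ that contains $x$. We claim that $x^*\in D$. Since $U=U(x)+H$ on $\partial D$, the minimum of $U$ over $\overline D$ is attained at a critical point $y\in D$, and $U(y)\le U(x)$. If $x^*\notin D$, every path $\phi$ from $x^*$ to $y$ meets $\partial D$. Integrating $\frac12\|\dot\phi+\nabla U(\phi)\|^2\ge2\frac{d}{ds}U(\phi)$ up to that time gives $V(x^*,y)\ge2U(y)+2H$. Then $C_0\ge3H$ by \eqref{eq:C0}, a contradiction.

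Join $x$ to $x^*$ by a path in $D$. Cover it by finitely many open balls, centered on it and with closures in $D$, and let $O$ be their union with $B$. Then $\sup_OU<U(x)+H$, so a small ball $B_x\subset O$ around $x$ satisfies $\sup_OU\le\inf_{B_x}U+H$. The density of $\mu_b$ at any point of $B_x$ is thus at most $e^{2bH}$ times its value at any point of $O$. Now (b) gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $|f|\le1$, and put $\kappa=c_\alpha/c_\gamma^2$. Since $\kappa C_0<1$, we can choose $H>C_0/3$ and $\theta$ with
\[
2\kappa H<\theta<2/3 .
\]
The upper bound on $\theta$ will make the window short enough to freeze the temperature. The lower bound will make it long enough to reach equilibrium.

\smallskip
\emph{Step 1: the window.} Put $h_t=\gamma_t^2/N$, $b_t=\kappa\log\log t$ and $\vv_t=\sum_n\nabla U_n(\vx_n(t))$. By Lemma \ref{lem:mom}, $\E\|\vv_t\|^2\le C$. For large $t$, averaging \eqref{eq:alg} over the agents gives
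\begin{equation}\label{eq:avg}
\bar\vx_{t+1}=\bar\vx_t-h_tb_t\vv_t-\alpha_t\bar\bxi_t+\gamma_t\bar\vw_t,\qquad \gamma_t\bar\vw_t\sim\mathcal N(0,h_tI_d).
\end{equation}
Fix a large final time $T$; no constant below depends on it. Set
\[
\ell=\log T,\qquad b=b_T=\kappa\log\ell,\qquad T_0=\lceil Te^{-\ell^\theta}\rceil\ge\sqrt T,\qquad s_t=\sum_{k=T_0}^{t-1}h_k,\qquad S=s_T .
\]
For $T_0\le t\le T$ we have $\ell-\ell^\theta\le\log t\le\ell$. Also $\sum_{k=T_0}^{T-1}1/k=\ell^\theta+o(1)$. Therefore
\begin{equation}\label{eq:window}
0\le b-b_t\le C\ell^{\theta-1},\qquad c\,\ell^\theta/\log\ell\le S\le C\ell^\theta .
\end{equation}

\emph{Step 2: interpolation.} Using Brownian bridges independent of everything else, construct a Brownian motion $W$ on $[0,S]$ with $W_{s_{t+1}}-W_{s_t}=\gamma_t\bar\vw_t$. Given $s\in[0,S]$, let $t$ always denote the last index with $s_t\le s$. By Assumption \ref{as:noise}, $W$ is a Brownian motion in the filtration $\calF_t\vee\sigma(W_r:r\le s)$. Define
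\[
X_0=\bar\vx_{T_0},\qquad dX_s=-b_t\vv_t\,ds+dW_s .
\]
By \eqref{eq:avg},
\[
X_s-\bar\vx_t=\sum_{k=T_0}^{t-1}\alpha_k\bar\bxi_k-(s-s_t)b_t\vv_t+(W_s-W_{s_t}).
\]
Each of the three terms has second moment at most $C/T_0$: the first by orthogonality of martingale differences, and the others because $s-s_t\le h_t$. With $\delta=(1-\tau_\beta)/2$, Lemma \ref{lem:mom} now gives
\begin{equation}\label{eq:close}
\E\|X_s-\vx_n(t)\|^2\le CT^{-\delta}\qquad\text{for all $s\in[0,S]$ and all $n$.}
\end{equation}

\emph{Step 3: comparison.} Let $Y_0=X_0$ and $dY_s=F(s,Y_s)\,ds+dW_s$, where
\[
F(s,x)=-b\nabla U(x)\,\mathbf 1_{\{s\ge1/\ell\}} .
\]
The drift error $u_s=-b_t\vv_t-F(s,X_s)$ satisfies $\E\|u_s\|^2\le Cb^2$ for $s<1/\ell$. For $s\ge1/\ell$,
\[
u_s=b\sum_n\bigl(\nabla U_n(X_s)-\nabla U_n(\vx_n(t))\bigr)+(b-b_t)\vv_t .
\]
Lemma \ref{lem:gir}, together with \eqref{eq:window} and \eqref{eq:close}, yields
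\begin{equation}\label{eq:compare}
|\E f(X_S)-\E f(Y_S)|^2\le Cb^2/\ell+C\ell^\theta\bigl(b^2T^{-\delta}+\ell^{2\theta-2}\bigr).
\end{equation}
This tends to $0$ as $T\to\infty$, because $\theta<2/3$.

\smallskip
\emph{Step 4: equilibrium.} The variable $Y_{1/\ell}=\bar\vx_{T_0}+W_{1/\ell}$ has second moment at most $C$, so it lies outside the ball $\{\|x\|\le R\}$ with probability at most $C/R^2$. Its law is a Gaussian convolution, with Lebesgue density at most $\ell^{d/2}$. Let $M_R$ be the maximum of $U$ on the ball. Since $\int e^{-2bU}dx\le\int e^{-2U}dx$, the density of $\mu_b$ on the ball is at least $ce^{-2bM_R}=c\,\ell^{-2\kappa M_R}$. The Markov property, Lemma \ref{lem:mix} and \eqref{eq:window} give
\begin{align*}
|\E f(Y_S)-\mu_b(f)|&\le\E\bigl|P^b_{S-1/\ell}f(Y_{1/\ell})-\mu_b(f)\bigr|\\
&\le C/R^2+C\ell^{\,d/2+2\kappa M_R}\exp\bigl(-c\,\ell^{\theta-2\kappa H}/\log\ell\bigr).
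\end{align*}
The last term tends to $0$ as $T\to\infty$, because $\theta>2\kappa H$. Since $R$ is arbitrary and $\mu_b(f)\to\pi(f)$ by Assumption \ref{as:gibbs}, we get $\E f(Y_S)\to\pi(f)$. By \eqref{eq:compare}, $X_S$ converges in law to $\pi$. By \eqref{eq:close} at $s=S$, so does $\vx_n(T)$.
\end{proof}

\begin{remark}
Most of the proof above does the work that \cite{SSP} leaves to \cite{GM,CHS}. For a comparison on equal terms, we note that Lemma \ref{lem:mom} alone suffices if one quotes \cite[Theorem 4]{GM} (restated as Theorem 1 of \cite{SKPM}). Assume the hypotheses of \cite[Theorem 1]{SSP}. The quoted result says that a recursion
\[
\vz_{t+1}=\vz_t-\tfrac{\alpha_t}{N}\bigl(\nabla U(\vz_t)+\zeta_t\bigr)+\gamma_t\bar\vw_t
\]
with deterministic start and $\calF_{t+1}$-measurable $\zeta_t$ converges in law to $\pi$, provided $\E(\|\zeta_t\|^2\mid\calF_t)\le C$ and $\|\E(\zeta_t\mid\calF_t)\|\le Ct^{-c}$.

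Put $r_t=\vv_t-\nabla U(\bar\vx_t)$. As $\tau_\beta<1/2$, Lemma \ref{lem:mom} gives $\E\|r_t\|\le Ct^{-1/4}$. Let $\alpha_t=c_\alpha/t$ for $t\ge t_0$. Set $e_t=0$ for $t\le t_0$ and $e_{t+1}=t^{-1}\sum_{k=t_0}^tr_k$ for $t\ge t_0$. Then $\sup_tt^{1/5}\|e_{t+1}\|\le\sum_kk^{-4/5}\|r_k\|$, which has finite mean. By \eqref{eq:avg}, $\vz_t=\bar\vx_t+c_\alpha e_t/N$ obeys the recursion with $\zeta_t=N\bar\bxi_t+\rho_t$, where $\rho_t=e_t+\nabla U(\bar\vx_t)-\nabla U(\vz_t)$ for $t\ge t_0$ and $\rho_t=r_t$ before. So $\sup_tt^{1/5}\|\rho_t\|<\infty$ almost surely. Truncating as in \cite{SKPM}, replace $\rho_t$ by zero whenever $t^{1/5}\|\rho_t\|>M$. The resulting recursion converges in law to $\pi$, and it coincides with $\{\vz_t\}$ with probability tending to $1$ as $M\to\infty$. Since $\vx_n(t)-\vz_t\to0$ in probability, $\vx_n(t)$ converges in law to $\pi$.
\end{remark}

\end{document}
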